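\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\poly{{\rm poly}}
\def\supp{{\rm supp}}
\def\conv{{\rm conv}}

\begin{document}

\title{\bf Huge slim tables and multicommodity flows are solvable with
a nearly linear exponent via circuit orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The huge three-way table problem asks for a nonnegative integer
$l\times m\times n$ table with prescribed line sums, where the layers come in
$t$ types and both $n$ and the line sums are written in binary. Onn showed
that it is fixed-parameter tractable in $l,m$ and in $l,t$. Subsequent work
gives a parameter dependence of $(lm)^{O(l^2m^2)}$. We reduce it to
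$2^{O(l^2m\log^2(lm))}$, and likewise with $t$ in place of $m$, by a
deterministic algorithm. For every fixed $l\geq3$ the exponent drops from
quadratic to nearly linear, and under the Exponential Time Hypothesis it is
optimal up to a factor of $\log^2m$. The same improvement holds for huge
multicommodity flows. Our main tool is a covering theorem for sets of vectors
with no short positive relation.
\end{abstract}

\section{Introduction}

Multiway tables with prescribed margins have been studied since Motzkin
\cite{Mot} introduced the multi-index transportation problem. In the three-way
case one is given all line sums of an $l\times m\times n$ table and looks for
nonnegative integer entries that produce them. De Loera and Onn showed that the
slim case $l=3$ is already NP-complete \cite{DO1} and can express any bounded
integer program \cite{DO2}. On the other hand, $n$-fold integer programming
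solves the problem in polynomial time for fixed $l,m$ \cite{DHOW}, and even in
time $f(l,m)\cdot\poly$ for a computable function $f$ \cite{HOR}. Throughout,
$\poly$ denotes a polynomial in the input length which does not depend on the
parameters.

In the {\em huge} problem \cite{OS} the number $n$ of layers is written in
binary. The layers are divided into $t$ types, and layers of one type share
their row and column sums. Onn \cite{Onn} proved that this problem is
fixed-parameter tractable with parameters $l,m$, and also with parameters $l,t$.
Tractability has since been extended to all huge $n$-fold programs by Knop,
Kouteck\'y, Levin, Mnich and Onn \cite{KKLMO}, and the question on bin packing
raised in \cite{Onn} has been answered by Koana and Kumabe \cite{KK}.

Our concern is the function $f$. In the general $n$-fold algorithms
\cite{CEHRW,KKLMO} its exponent is at least quadratic in the number $lm$ of
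equations that link the layers. The best bound we can derive from the
literature is $(lm)^{O(l^2m^2)}$. It follows by dynamic programming from the
proximity theorem of Aprile et al.\ \cite[Proposition 13]{AFJ}, which extends
that of Eisenbrand and Weismantel \cite{EW}. For slim tables this is
$2^{O(m^2\log m)}$.

Linear exponents were recently obtained for related programs with $d$ linking
equations and coefficients at most $\Delta$. Chen, Mao and Zhang \cite{CMZ}
achieve a dependence of $\Delta^{2d+\varepsilon}$ for fixed $d$ when the
remaining constraints are bounds on the variables. When they describe a product
of $n$ simplices, a dependence of $(nd\Delta)^{O(d)}$ is known, see Jansen,
Ohnesorge and Schumacher \cite{JOS} and the references there. The layers of a
table range over transportation polytopes with arbitrarily large margins, and
neither result covers these. We prove the following.

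\vskip.2cm\noindent{\bf Theorem \ref{tables}}\hskip.2cm
{\em The huge $l\times m\times n$ table problem with $t$ types and
binary-encoded line sums can be solved deterministically within each of the
following time bounds:
\begin{enumerate}
\item $2^{O(l^2m\log^2(lm))}\cdot\poly$, where $t$ is variable;
\item $2^{O(l^2t\log^2(lt))}\cdot\poly$, where $m$ is variable.
\end{enumerate}}

So the exponent is smaller by a factor of order $m/\log(lm)$, and by symmetry
$m$ may be taken to be the larger of the two sides. For fixed $l\geq3$ the
dependence is $2^{O(m\log^2m)}$, while $2^{o(m)}$ is impossible under the
Exponential Time Hypothesis (Proposition \ref{lower}). The theorem carries over
to the flow problem of \cite{Onn}.

\vskip.2cm\noindent{\bf Corollary \ref{flows}}\hskip.2cm
{\em The huge multicommodity flow problem with $l$ commodities, $t$ consumer
types and a variable number of suppliers can be solved in time
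$2^{O(l^2t\log^2(2lt))}\cdot\poly$.}

\vskip.3cm
Both follow from a theorem on sums of integer points of polytopes. A
{\em circuit} of a totally unimodular matrix $A$ with $d$ columns is a nonzero
vector of minimal support in the kernel of $A$, scaled to have entries $0,\pm1$.
An {\em $A$-polytope} is a set $\{z\in\R^d:Az=b,\ \alpha\leq z\leq\beta\}$ with
$b,\alpha,\beta$ integer.

\vskip.2cm\noindent{\bf Theorem \ref{sums}}\hskip.2cm
{\em Let $A$ be totally unimodular with $d\geq2$ columns and at most $\nu$
circuits, where $\nu\geq d$. Given $A$-polytopes $P_1,\dots,P_t$ and $w\in\Z^d$,
we can find integer points $x^k\in P_k$ with $x^1+\cdots+x^t=w$, or assert that
there are none, in time $d^{O(d\log\nu)}\cdot\poly$.}

\vskip.3cm
The proof considers the circuits that can be added many times to a solution.
Those which occur in a short positive relation serve to repair rounding errors.
The others point away from the faces near which the solution lies, and their
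signs suffice to locate these faces in all $t$ polytopes at once. We show that
few sign patterns need to be tried.

Section 2 proves this covering theorem and Section 3 proves Theorem \ref{sums}.
Section 4 treats tables, flows and the lower bound. Section 5 lists some open
problems.

\section{Orientations without short positive relations}

In this section $G\subset\{0,\pm1\}^d\setminus\{0\}$ satisfies $G=-G$, and
$\nu\geq\max\{|G|,d\}$ is an integer, with $d\geq2$. Logarithms are binary. A
{\em relation} on $C\subseteq G$ is a nonzero $\lambda\in\Z^C$ with
$\sum_{g\in C}\lambda_gg=0$. Its {\em length} is $\|\lambda\|_1$, and it is
{\em positive} if $\lambda\geq0$. An {\em orientation} is a set $H\subseteq G$
with $H\cap-H=\emptyset$. Put
$$q:=4d,\quad \rho:=8d^2,\quad \sigma:=4\rho,\quad s_0:=\lceil\log d\rceil+2,
\quad \eta:=\tfrac14\sigma^{-s_0},\quad L:=2q\nu^3/\eta\ .$$
Then $L=d^{O(\log\nu)}$.

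A relation is {\em small} if it has at most $2d$ nonzero entries, each of
absolute value at most $q$. A subset of $G$ is {\em free} if it has no small
relation. An {\em expansion} of $g\in G$ over a free set $B$ is a vector
$\mu=\lambda/q'$ with $g=\sum_{b\in B}\mu_bb$, where $\lambda\in\Z^B$,
$\|\lambda\|_\infty\leq q$ and $q'\in\{1,\dots,q\}$. If $g$ or $-g$ is in $B$,
we admit only the corresponding signed unit vector. A {\em height function} on
$C$ is a vector $\psi\in\R^C$ orthogonal to all small relations on $C$.

We need two lemmas. The first is a counting argument of a familiar kind, see
\cite{ES} and \cite[Lemma 2.4]{JOS}.

\begin{lemma}\label{free}
A free set has fewer than $2d$ elements. If $B$ is a maximal free subset of
$C\subseteq G$, then every $g\in C$ has an expansion over $B$. Every such
expansion $\mu$ satisfies $\|\mu\|_1\leq\rho$, and
$\psi(g)=\sum_b\mu_b\psi(b)$ for every height function $\psi$ on $C$.
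\end{lemma}
\begin{proof}
Any $2d$ vectors of $G$ have $(q+1)^{2d}$ combinations with coefficients in
$\{0,\dots,q\}$. These take at most $(4dq+1)^d=(q^2+1)^d$ values. So two of them
coincide, and their difference is a small relation. The remaining claims are
trivial for $g\in B$. For $g\in C\setminus B$, the set $B\cup\{g\}$ has a small
relation, which involves $g$ and gives an expansion. Conversely, clearing the
denominator of any expansion of $g$ gives a small relation on $C$, to which
$\psi$ is orthogonal. Finally $\|\mu\|_1\leq2dq=\rho$.
\end{proof}

\begin{lemma}\label{height}
If a nonempty $C\subseteq G$ has no positive relation of length at most $L$,
then it has a height function $\psi$ with $\|\psi\|_\infty=1$ and
$\psi(g)\geq-\eta$ for all $g\in C$.
\end{lemma}
\begin{proof}
Let $V\subseteq\R^C$ be the span of the small relations, and let $a:=\nu q$.
We claim that $V$ misses the box $[a,a\nu/\eta]^C$. Otherwise write a common
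point in a basis of $V$ consisting of small relations, and round the
coefficients to nearest integers. Each entry changes by at most $a/2$. The
result is a positive relation of length at most $2a\nu^2/\eta=L$, a
contradiction.

So there is a $\psi$ orthogonal to $V$ which is positive on the box. Scale it
to $\|\psi\|_\infty=1$. Evaluating it at the point with entry $a\nu/\eta$ at $g$
and $a$ elsewhere gives $\psi(g)a\nu/\eta+a\nu>0$.
\end{proof}

Repeated use of Lemma \ref{height} peels off all of $C$. Recording the height
functions directly would take about $d^2$ numbers. The proof below chooses the
peeling thresholds so that only $O(d\log\nu)$ of these numbers are needed. The
thresholds have geometrically distributed exponents, a device reminiscent of
the random radii of Linial and Saks \cite{LS}.

\begin{theorem}\label{cover}
Given $G$, we can list $d^{O(d\log\nu)}$ orientations in time
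$d^{O(d\log\nu)}$, so that every $C\subseteq G$ with no positive relation of
length at most $L$ is contained in one of them.
\end{theorem}
\begin{proof}
We attach a short code to each such nonempty $C$, and then show how to turn a
code into an orientation.

\vskip.1cm\noindent{\em Peeling.}
Let $s_1,s_2,\dots$ be independent with $\Pr[s_j=s]=2^{-s}$ for $s\geq1$, and
put $\tau_j:=\sigma^{-s_j}$. Let $C_1:=C$. While $C_j\neq\emptyset$, take a
height function $\psi_j$ on $C_j$ from Lemma \ref{height}, depending on $C_j$
only, and set
$$C_{j+1}\ :=\ \{g\in C_j\ :\ |\psi_j(g)|<\tau_j\}\ .$$
Each step removes an element. Let $T$ be the number of steps. Choose a maximal
free subset $B_T$ of $C_T$, extend it to a maximal free subset $B_{T-1}$ of
$C_{T-1}$, and continue down to $B_1$. By maximality $B_j=B_1\cap C_j$. Since
$\|\psi_j\|_\infty=1$, Lemma \ref{free} gives some $b\in B_j$ with
$|\psi_j(b)|\geq1/\rho>\tau_j$. So each step removes an element of $B_1$, and
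$T\leq|B_1|<2d$.

Say that step $j$ {\em grazes} $g$ if $g\in C_{j+1}$ and
$|\psi_j(g)|\geq\tau_j/\sigma$. Condition on $s_1,\dots,s_{j-1}$ and let
$g\in C_j$. If $\psi_j(g)=0$, then $g$ is neither removed nor grazed. Otherwise
let $s\geq1$ be the least integer with $\sigma^{-s}\leq|\psi_j(g)|$. Then $g$ is
removed exactly when $s_j\geq s$, which has probability $2^{1-s}$. It is grazed
exactly when $s_j=s-1$, which has probability at most $2^{1-s}$.

Hence the variable which starts at $1$, doubles when $g$ is grazed, and becomes
$0$ when $g$ is removed, is a nonnegative supermartingale. So $g$ is grazed at
least $\gamma:=\lceil\log\nu\rceil+2$ times with probability at most
$2^{-\gamma}\leq1/(4\nu)$. Also, one of $s_1,\dots,s_{2d}$ exceeds $s_0$ with
probability at most $2d\cdot2^{-s_0}\leq1/2$. We can therefore fix an outcome in
which $s_1,\dots,s_T\leq s_0$ and every element of $C$ is grazed fewer than
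$\gamma$ times.

\vskip.1cm\noindent{\em Encoding.}
For $b\in B_j$ let $a_j(b)$ be $\sigma\psi_j(b)/\tau_j$ rounded to an integer
towards zero. The code consists of $T$, the numbers $s_j$, the sets $B_j$ and
the integers $a_j(b)$. At the step which removes $b$ we have
$|a_j(b)|\leq\sigma^{s_0+1}$. At a step which grazes $b$ we have
$|a_j(b)|<\sigma$. At all other steps $a_j(b)=0$. So an element $b$, together
with its removal step and all its integers, can be chosen in at most
$$\nu\cdot2d\cdot(2\sigma^{s_0+1}+1)\cdot(4d\sigma)^\gamma\ =\ d^{O(\log\nu)}$$
ways. As $T,|B_1|<2d$, there are $d^{O(d\log\nu)}$ codes of this shape. We
enumerate all of them in which $B_1$ is free.

\vskip.1cm\noindent{\em Decoding.}
Consider a code and a pair $\pm g$ in $G$. For $j=1,\dots,T$, search
exhaustively for an expansion $\mu$ of $g$ over $B_j$. If there is none, skip
this $j$. Otherwise put
$$v_j(g)\ :=\ {\tau_j\over\sigma}\sum_{b\in B_j}\mu_ba_j(b)\ ,\qquad
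v_j(-g)\ :=\ -v_j(g)\ .$$
At the first $j$ with $|v_j(g)|>\tau_j/2$, if there is one, put into $H$ the
member of the pair whose value is positive. This defines an orientation $H$ in
time $d^{O(d)}$.

Now take the code of $C$, and let $g\in C$ be removed at step $i$. For
$j\leq i$ we have $g\in C_j$. By Lemma \ref{free} an expansion exists, and
$$|v_j(g)-\psi_j(g)|\ \leq\ \rho\tau_j/\sigma\ =\ \tau_j/4\ .$$
Since $\psi_j(g)\geq-\eta\geq-\tau_j/4$, we get $v_j(g)\geq-\tau_j/2$ for all
$j\leq i$. Moreover $|\psi_i(g)|\geq\tau_i>\eta$ forces $\psi_i(g)\geq\tau_i$,
so $v_i(g)>\tau_i/2$. Hence $g\in H$.
\end{proof}

In the language of Alon, Hanneke, Holzman and Moran \cite{AHHM}, Theorem
\ref{cover} disambiguates a partial concept class of VC-dimension less than
$2d$. Their general bound on the number of orientations would be
$\nu^{O(d\log\nu)}$.

\section{Sums of totally unimodular polytopes}

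Now let $A$, $d$, $\nu$, $P_1,\dots,P_t$ and $w$ be as in Theorem \ref{sums}.
Let $G$ be the set of circuits of $A$, which can be found by inspecting
$\{0,\pm1\}^d$. We use the following standard facts, see \cite{Sch}. Part 4 is
the sensitivity theorem of Cook, Gerards, Schrijver and Tardos
\cite[Theorem 10.5]{Sch}, combined with part 3.

\begin{proposition}\label{TU}
The following hold.
\begin{enumerate}
\item Every integer $z$ with $Az=0$ has a {\em conformal decomposition}
$z=\sum\lambda_ig_i$ with at most $d$ terms, where the $\lambda_i$ are positive
integers and each $g_i\in G$ agrees in sign with $z$ on $\supp(g_i)$.
\item For every set $N$ of coordinates we can find $I\subseteq N$ and circuits
$g_e$, $e\in I$, supported in $N$, such that $z=\sum_{e\in I}z_eg_e$ whenever
$Az=0$ and $\supp(z)\subseteq N$.
\item Every $A$-polytope has integer vertices. Each of its points $z$ can be
rounded to an integer point $z'$ of the smallest face containing $z$, with
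$\lfloor z\rfloor\leq z'\leq\lceil z\rceil$.
\item Let two nonempty $A$-polytopes have the same $b$, and let their bounds
differ in each coordinate by at most an integer $\delta$. If $z$ minimizes a
linear function over the first, then some $z'$ with
$\|z-z'\|_\infty\leq d\delta$ minimizes it over the second. If $z$ is integer,
then $z'$ can be taken integer.
\end{enumerate}
\end{proposition}

The components of $z=(z^1,\dots,z^t)\in P:=P_1\times\cdots\times P_t$ are its
{\em bricks}, and $\Sigma(z):=\sum_kz^k$. A {\em solution} is an integer $x\in P$
with $\Sigma(x)=w$. For integer $z\in P$ and $g\in G$ define the
{\em capacities}
$$c_k(z^k,g):=\max\{\lambda\in\Z_+:z^k+\lambda g\in P_k\}\ ,\qquad
c(z,g):=\sum_kc_k(z^k,g)\ .$$
So $c_k(z^k,g)$ is the least slack of $z^k$ in a bound towards which $g$ moves.
Adding a circuit to a brick lowers each $c(z,g)$ by at most one. Therefore, if
each of $r$ circuits, not necessarily distinct, has capacity at least $r$ at
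$z$, then they can be added one by one to suitable bricks without leaving $P$.

Let $h=O(d\log d)$ be the least positive integer with $2^h>(2h+1)^d$. For
$U\subseteq G$ let $\langle U\rangle$ be the set of circuits which are
combinations of $U$ with coefficients $0,\pm1$. Any $h$ circuits have two
distinct subsets with equal sums. Taking a maximal subset with distinct subset
sums, we see that
\begin{equation}\label{generate}
\mbox{every $X\subseteq G$ contains a set $U$ with $|U|<h$ and
$X\subseteq\langle U\rangle$.}
\end{equation}
We will use the following integers, all of which are $d^{O(\log\nu)}$:
$$\kappa:=h\rho,\quad L':=3dhL,\quad R:=7d^2\kappa L',\quad
E:=4d^3\nu R^2,\quad Q:=4d\kappa E\ .$$
Given a solution $x$, put $C:=\{g\in G:c(x,g)\geq R\}$. Let $X_\lambda$ be the
set of $g\in G$ such that both $g$ and $-g$ are sums of at most $\lambda$
elements of $C$, with repetitions allowed. These sets depend on $x$ and appear
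only in the analysis.

\vskip.2cm
We first locate a solution up to directions which can be repaired. A
{\em frame} consists of a set $U\subseteq G$ with $|U|<h$ and, for each $k$, an
integer point $\bar x^k\in P_k$ and a set $N_k$ of coordinates, such that every
circuit supported in $N_k$ is in $\langle U\rangle$. The frame {\em fits} a
solution $x$ if:
\begin{enumerate}
\item[(i)] $U\subseteq X_{L'}$;
\item[(ii)] $|x^k_e-\bar x^k_e|\leq2dR$ for all $k$ and all $e\notin N_k$;
\item[(iii)] $x^k$ and $\bar x^k$ agree outside $N_k$ for all but at most
$\nu R$ indices $k$.
\end{enumerate}

\begin{lemma}\label{frames}
In time $d^{O(d\log\nu)}\cdot\poly$ we can list $d^{O(d\log\nu)}$ frames so that
every solution is fitted by one of them.
\end{lemma}
\begin{proof}
Go over all orientations $H$ from Theorem \ref{cover} and all sets
$U_0,U\subseteq G$ of size less than $h$. There are $d^{O(d\log\nu)}$ choices.
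For each, put $J:=\langle U_0\rangle$ and $\Phi:=G\setminus(H\cup J)$. Since
$J=-J$ and $H$ is an orientation,
\begin{equation}\label{forbidden}
\mbox{if $g\notin\Phi$ and $-g\notin\Phi$ then $g\in J$.}
\end{equation}
For $\delta\in\{0,R\}$ let
$$S_k(\delta)\ :=\ \{z\in P_k\cap\Z^d\ :\ c_k(z,g)\leq\delta
\mbox{ for all }g\in\Phi\}\ .$$
Call a set of bounds {\em blocking} if every $g\in\Phi$ moves towards one of
them. An integer point of $P_k$ is in $S_k(\delta)$ exactly when it has slack at
most $\delta$ in all bounds of some blocking set. So $S_k(\delta)$ is the set of
integer points in a union of at most $4^d$ $A$-polytopes. Linear programming
therefore finds a point of $S_k(\delta)$, if there is one, and the extreme
values of each coordinate on it.

Let $N_k^1$ consist of the coordinates in which two points of $S_k(R)$ differ by
more than $2dR$. Let $N_k^0$ consist of $N_k^1$ and the coordinates in which two
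points of $S_k(0)$ differ. Put $N_k:=N_k^0$ if all circuits supported in $N_k^0$
are in $\langle U\rangle$, and $N_k:=N_k^1$ otherwise. Take
$\bar x^k\in S_k(0)$ if possible, and $\bar x^k\in S_k(R)$ otherwise. If this
produces a frame, add it to the list.

Now let $x$ be a solution. Every circuit which occurs in a positive relation on
$C$ of length at most $L$ is in $X_L$. So $C\setminus X_L$ has no such relation,
and lies in one of our orientations $H$. By \eqref{generate} choose
$U_0\subseteq X_L$ and $U\subseteq X_{L'}$ with $X_L\subseteq\langle U_0\rangle$
and $X_{L'}\subseteq\langle U\rangle$. For this choice $J\subseteq X_{hL}$ and
$\Phi\cap C=\emptyset$. In particular $x^k\in S_k(R)$ for all $k$.

Call $k$ {\em clean} if every $g$ with $c_k(x^k,g)\geq1$ is in $C$. For clean $k$
we have $x^k\in S_k(0)$. The number of indices which are not clean is at most
$\sum_{g\notin C}c(x,g)\leq\nu R$.

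We claim that all circuits supported in $N$ are in $X_{L'}$ in two cases: when
$N=N_k^1$ for any $k$, and when $N=N_k^0$ for clean $k$. Put $\omega:=R$ in the
first case and $\omega:=1$ in the second. In both cases, every circuit $g$ with
$c_k(x^k,g)\geq\omega$ is in $C$.

We first show that each $e\in N$ is in the support of some $g_e\in J$ with
$c_k(x^k,g_e)\geq\omega$. If $e\in N_k^1$, then some $z\in S_k(R)$ has
$|z_e-x^k_e|>dR$. A conformal decomposition of $z-x^k$ then contains a circuit
$g_e$ through $e$ with coefficient greater than $R$. So $c_k(x^k,g_e)>R$ and
$c_k(z,-g_e)>R$, and \eqref{forbidden} gives $g_e\in J$. If $k$ is clean and
$e\in N_k^0\setminus N_k^1$, then some $z\in S_k(0)$ has $z_e\neq x^k_e$, and the
same argument applies with $0$ in place of $R$.

Let $g$ be a circuit supported in $N$, and put $p:=\sum_{e\in\supp(g)}g_e$.
Every nonzero coordinate of $p+g$ moves towards a bound in which $x^k$ has slack
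at least $\omega$. Indeed, in a coordinate where the $g_e$ take both signs, both
slacks are at least $\omega$. Where their nonzero entries all have one sign,
$p+g$ has that sign or vanishes. Where they all vanish, so does $p+g$. Hence a
conformal decomposition writes $p+g$ as a sum of at most
$\|p+g\|_1\leq d^2+d$ elements of $C$. Each $-g_e$ is a sum of at most $hL$
elements of $C$. So $g=(p+g)-p$ is a sum of at most $d^2+d+dhL\leq L'$ elements
of $C$. The same holds for $-g$, which proves the claim.

By the claim our choice produces a frame, with $N_k=N_k^0$ for clean $k$.
Property (i) holds by the choice of $U$. Property (ii) holds because
$x^k,\bar x^k\in S_k(R)$ and $N_k\supseteq N_k^1$. Property (iii) holds because
$x^k,\bar x^k\in S_k(0)$ for clean $k$.
\end{proof}

Fix a frame, and let $F:=F_1\times\cdots\times F_t$, where $F_k$ is the set of
points of $P_k$ that agree with $\bar x^k$ outside $N_k$. A small integer
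combination of $U$ may need very large coefficients, so a small error in
$\Sigma(z)$ need not be easy to repair. We therefore measure errors in
auxiliary coordinates. The combination of such coordinates with a reserve for
repairs also underlies \cite{CMZ}.

Choose a maximal free subset $B$ of $U$ and an expansion $\mu(u)\in\Q^B$ of each
$u\in U$. Let $\Lambda$ denote the lattice generated by the $\mu(u)$; we write
it as $\Lambda$. It contains $\Z^B$. Let $\pi:\R^B\to\R^d$ be given by
$\pi(y):=\sum_by_bb$, so that $\pi(\mu(u))=u$. Each $y\in\Lambda$ has the form
$\sum_ua_u\mu(u)+y'$ with integers $0\leq a_u<q$ and $y'\in\Z^B$. Here
$\|y'\|_1\leq\|y\|_1+q\kappa$. This has two consequences.
\begin{enumerate}
\item[($\Lambda$1)] For $y\in\Lambda$, the vector $\pi(y)$ is a sum of at most
$\|y\|_1+2q\kappa$ elements of $U\cup-U$.
\item[($\Lambda$2)] The points $y\in\Lambda$ with $\|y\|_1\leq2\kappa E$ number
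at most $q^h(4\kappa E+1)^{2d}=d^{O(d\log\nu)}$, and can be listed within a
bound of the same form.
\end{enumerate}
Take $I$ and the $g_e$ from Proposition \ref{TU}(2) for $N_k$. Write
$g_e=\sum_u\epsilon_{e,u}u$ with $\epsilon_{e,u}\in\{0,\pm1\}$. Define linear
maps on all of $\R^d$ and $\R^{dt}$ by
$$M_k(z^k):=\sum_{e\in I}z^k_e\sum_{u\in U}\epsilon_{e,u}\mu(u)\ ,\qquad
M(z):=\sum_kM_k(z^k)\ .$$
Then $\|M(z)\|_1\leq\kappa\|z\|_1$, and $M(z)\in\Lambda$ for integer $z$.
Moreover, if $z,z'\in P$ and their $k$-th bricks agree outside $N_k$ for all
$k$, then
\begin{equation}\label{lift}
\Sigma(z)-\Sigma(z')\ =\ \pi(M(z)-M(z'))\ .
\end{equation}

A solution fitted by the frame need not lie in $F$. It does lie in a nearby
polytope, which the algorithm will not need to know.

\begin{lemma}\label{nearby}
If the frame fits a solution $x$, then there is a product $F^*\subseteq P$ of
$A$-polytopes, containing $x$, with the following properties.
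\begin{enumerate}
\item Equation \eqref{lift} holds for all $z,z'\in F^*$.
\item Every integer $z\in F^*$ has $c(z,g)\geq R$ for all $g\in C$.
\item If $z$ minimizes a linear function over one of $F,F^*$, then some $z'$
with $\|z-z'\|_1\leq E$ minimizes it over the other. If $z$ is integer, then
$z'$ can be taken integer.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $g\in C$ choose at most $R$ indices $k$ whose capacities $c_k(x^k,g)$
add up to at least $R$. Let $K$ consist of these indices and the exceptions in
(iii), so that $|K|\leq2\nu R$. For $k\notin K$ put $F_k^*:=F_k$. For $k\in K$
let $F_k^*$ consist of the points of $P_k$ which agree with $x^k$ outside $N_k$
and have slack at least $\min\{R,s\}$ in each bound, where $s$ is the slack of
$x^k$ in that bound.

Part 1 is immediate. Part 2 follows since
$c_k(z^k,g)\geq\min\{R,c_k(x^k,g)\}$ for $k\in K$. For $k\in K$ the bounds
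defining $F_k$ and $F_k^*$ differ by at most $2dR$, by (ii). Applying
Proposition \ref{TU}(4) to each such brick changes $z$ by at most
$|K|\cdot d^2\cdot2dR\leq E$ in total, which gives part 3.
\end{proof}

Part 3 with the zero function shows that every point of $F$ is within distance
$E$ of $F^*$, and conversely. From now on all distances are in the $1$-norm.

Next we look for a suitable value of $M$. The idea of guessing a residue class,
so that a short step towards another point of the class stays in the lattice, is
taken from Dadush, Eisenbrand and Rothvoss \cite{DER}.

\begin{lemma}\label{targets}
Given a frame, in time $d^{O(d\log\nu)}\cdot\poly$ we can list $d^{O(d\log\nu)}$
points of $\Lambda$ with the following property. If the frame fits a solution
$x$, then some listed point $\hat y$ has $\pi(\hat y)=\pi(M(x))$ and is within
distance $1$ of $M(F^*)$.
\end{lemma}
\begin{proof}
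Suppose the frame fits $x$, and take an integer $x'\in F$ with
$\|x-x'\|_1\leq E$. Applying \eqref{lift} to $x'$ and $\bar x$ gives
$$\pi(M(x))\ =\ \big(\pi(M(\bar x))+w-\Sigma(\bar x)\big)
+\pi(M(x-x'))-\Sigma(x-x')\ .$$
So the integer vector $w':=\pi(M(x))$ differs from a known vector by at most
$2\kappa E$ in each coordinate. We try all $(4\kappa E+1)^d$ candidates for $w'$,
and all candidates for the class $\Gamma:=M(x)+Q\Lambda$, of which there are at
most $Q^{2d}$. Consider the finite set
$$Y\ :=\ \{y\in\Gamma\ :\ \pi(y)=w',\ \ \|y-M(z)\|_1\leq\kappa E
\mbox{ for some }z\in F\}\ .$$
Linear optimization over $Y$ is a mixed integer program with fewer than $2d$
integer variables, so it takes time $d^{O(d)}\cdot\poly$ \cite{Kan,Len}.

If $Y\neq\emptyset$, we compute affinely independent $y_0,\dots,y_r\in Y$ such
that each point of $Y$ is an affine combination of them with coefficients in
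$[-2,2]$. This is the barycentric spanner construction of \cite{AK}. First find
an affine basis of $Y$, by repeatedly optimizing along the normals of the
current affine hull. Then, while some $y\in Y$ has a coefficient at some $y_i$
of absolute value greater than $2$, replace $y_i$ by $y$. Each replacement at
least doubles the volume of the simplex. The points of $Y$ have polynomial
encoding length, so there are polynomially many replacements. We list the points
$$y_0+\sum_{i=1}^r{\gamma_i\over Q}(y_i-y_0)\ ,\qquad
\gamma_i\in\Z,\quad|\gamma_i|\leq2Q\ .$$
There are at most $(4Q+1)^{2d}$ of them. They lie in $\Lambda$, and $\pi$ maps
them to $w'$.

For the correct $w'$ and $\Gamma$ we have $M(x)\in Y$. Write
$M(x)=\sum_{i=0}^ra_iy_i$ with $\sum a_i=1$ and $|a_i|\leq2$. Put
$\varepsilon:=1/(2\kappa E)$, so that $\varepsilon Q=2d\geq r$. Let
$\gamma_i:=\lceil(1-\varepsilon)Qa_i\rceil$ for $i\geq1$, and
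$\gamma_0:=Q-\sum_{i\geq1}\gamma_i$. Then $\gamma_i\geq(1-\varepsilon)Qa_i$ for
all $i$, including $i=0$. So the listed point $\hat y:=\sum_{i=0}^r\gamma_iy_i/Q$
satisfies
$$\hat y\ =\ (1-\varepsilon)M(x)+\varepsilon y'\qquad
\mbox{for some }y'\in\conv(Y)\ .$$
Now $M(x)$ lies in the convex set $M(F^*)$, and $y'$ is within distance
$2\kappa E$ of this set by Lemma \ref{nearby}. Hence $\hat y$ is within distance
$1$ of it.
\end{proof}

For $y\in M(F)$ let $z(y)$ be the lexicographically smallest point of the
polytope $\{z\in F:M(z)=y\}$. It can be computed by linear programming.

\begin{lemma}\label{close}
Let the frame fit a solution $x$, and let $\hat y$ be as in Lemma \ref{targets}.
Then there is a $y\in\Lambda\cap M(F)$ with $\|y-\hat y\|_1\leq2\kappa E$ such
that $z(y)$ is integer and is within distance $2E$ of some solution.
\end{lemma}
\begin{proof}
The polytopes $\{z\in F:M(z)=y\}$, over all $y$, have only finitely many edge
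directions. So for small enough $\delta>0$, the linear function $f$ with
coefficients $\delta,\delta^2,\dots,\delta^{dt}$ has $z(y)$ as its unique
minimizer on each of them.

Take $y^*\in M(F^*)$ with $\|y^*-\hat y\|_1\leq1$. Let $z^*$ be a vertex of
$\{z\in F^*:M(z)=y^*\}$ minimizing $f$. By linear programming duality there is a
$\theta\in\R^B$ such that $z^*$ minimizes $f_\theta(z):=f(z)-\theta\cdot M(z)$
over all of $F^*$. The smallest face of $F^*$ containing $z^*$ has dimension at
most $|B|<2d$, so fewer than $2d$ bricks of $z^*$ are fractional. Round these by
Proposition \ref{TU}(3). We get an integer minimizer $\tilde z$ of $f_\theta$
over $F^*$ with $\|\tilde z-z^*\|_1\leq2d^2$.

The error $\xi:=\hat y-M(\tilde z)$ lies in $\Lambda$ and has
$\|\xi\|_1\leq1+2d^2\kappa\leq3d^2\kappa$. By Lemma \ref{nearby}(1),
$$\pi(\xi)\ =\ \pi(M(x)-M(\tilde z))\ =\ w-\Sigma(\tilde z)\ .$$
By ($\Lambda$1) this vector is a sum of at most
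$3d^2\kappa+8d\kappa\leq7d^2\kappa$ elements of $U\cup-U$. By (i) it is
therefore a sum of at most $7d^2\kappa L'=R$ elements of $C$. By Lemma
\ref{nearby}(2) these circuits can be added to bricks of $\tilde z$ without
leaving $P$. This gives a solution within distance $dR\leq E$ of $\tilde z$.

By Lemma \ref{nearby}(3) there is an integer minimizer $z'$ of $f_\theta$ over
$F$ with $\|z'-\tilde z\|_1\leq E$. Put $y:=M(z')\in\Lambda$. Then
$\|y-\hat y\|_1\leq\kappa E+3d^2\kappa\leq2\kappa E$. On $\{z\in F:M(z)=y\}$ the
functions $f$ and $f_\theta$ differ by a constant. So $z'$ minimizes $f$ there,
and $z'=z(y)$. Its distance from the solution just constructed is at most $2E$.
\end{proof}

We can now put the pieces together.

\begin{theorem}\label{sums}
Let $A$ be totally unimodular with $d\geq2$ columns and at most $\nu$ circuits,
where $\nu\geq d$. Given $A$-polytopes $P_1,\dots,P_t$ and $w\in\Z^d$, we can
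find integer points $x^k\in P_k$ with $x^1+\cdots+x^t=w$, or assert that there
are none, in time $d^{O(d\log\nu)}\cdot\poly$.
\end{theorem}
\begin{proof}
Go over all frames from Lemma \ref{frames}, all points $\hat y$ from Lemma
\ref{targets}, and all $y\in\Lambda$ with $\|y-\hat y\|_1\leq2\kappa E$. By
($\Lambda$2) there are $d^{O(d\log\nu)}$ combinations.

Whenever $z:=z(y)$ exists and is integer, form a digraph with vertices $(k,v)$
for $0\leq k\leq t$ and $v\in\Z^d\cap[-2E,2E]^d$. Put an arc from $(k-1,v)$ to
$(k,v')$ if $z^k+v'-v\in P_k$. The digraph has $t\cdot d^{O(d\log\nu)}$ arcs.
Every path from $(0,0)$ to $(t,w-\Sigma(z))$ gives a solution, and every
solution within distance $2E$ of $z$ gives such a path. If we find a path, we
return its solution. If we never do, then there is no solution, by Lemmas
\ref{frames}, \ref{targets} and \ref{close}.
\end{proof}

\section{Huge slim tables have a nearly linear exponent}

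In the huge $n$-fold feasibility problem over $A$ we are given $A$-polytopes
$P_1,\dots,P_t$, positive integers $n_1,\dots,n_t$ in binary, and $w\in\Z^d$. We
must choose $n_k$ integer points of $P_k$ for each $k$, with repetitions
allowed, so that all the chosen points add up to $w$. The answer is presented
by listing the distinct points with their multiplicities. We remove the
multiplicities as Onn does, using the following result. Existence is due to Baum
and Trotter \cite{BT}, and the algorithm is \cite[Corollary 2.6]{Onn} applied to
$P\times\{1\}$.

\begin{proposition}\label{split}
Let $A$ be totally unimodular, let $P$ be an $A$-polytope, and let $n\geq1$ be
given in binary. Every integer point of $nP$ is a sum of $n$ integer points of
$P$, and these points with their multiplicities can be found in polynomial time.
\end{proposition}

\begin{theorem}\label{nfold}
The huge $n$-fold feasibility problem over a totally unimodular matrix with
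$d\geq2$ columns and at most $\nu$ circuits, where $\nu\geq d$, can be solved in
time $d^{O(d\log\nu)}\cdot\poly$ for a variable number of types.
\end{theorem}
\begin{proof}
Apply Theorem \ref{sums} to the $A$-polytopes $n_1P_1,\dots,n_tP_t$ and $w$.
Adding up the points of each type turns a solution of the huge problem into a
solution of this instance. Conversely, Proposition \ref{split} splits the bricks
of a solution of this instance into a solution of the huge problem.
\end{proof}

An instance of the huge table problem specifies, for each type $k=1,\dots,t$,
column sums $u^k\in\Z_+^m$, row sums $v^k\in\Z_+^l$ and a multiplicity $n_k$. It
also specifies vertical sums $w\in\Z_+^{l\times m}$. All these numbers are in
binary. We seek $n=\sum n_k$ nonnegative integer $l\times m$ matrices with sum
$w$, of which $n_k$ have margins $u^k,v^k$ for each $k$.

\begin{theorem}\label{tables}
The huge $l\times m\times n$ table problem with $t$ types and binary-encoded
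line sums can be solved deterministically within each of the following time
bounds:
\begin{enumerate}
\item $2^{O(l^2m\log^2(lm))}\cdot\poly$, where $t$ is variable;
\item $2^{O(l^2t\log^2(lt))}\cdot\poly$, where $m$ is variable.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A$ be the incidence matrix of $K_{l,m}$. It is totally unimodular and has
$d=lm$ columns, and the case $d=1$ is trivial. The real nonnegative matrices
with margins $u^k,v^k$ form an $A$-polytope $P_k$, with bounds
$0\leq z_{i,j}\leq u^k_j$. The circuits of $A$ correspond to the directed cycles
of $K_{l,m}$. Such a cycle visits $r$ rows and $r$ columns for some
$2\leq r\leq l$, so there are at most $\sum_{r=2}^l(lm)^r\leq2(lm)^l=:\nu$
circuits. Then $\log\nu=O(l\log(lm))$, and Theorem \ref{nfold} gives the first
bound.

For the second bound, by Proposition \ref{split} it is enough to find integer
matrices $y^k\in n_kP_k$ with $\sum_ky^k=w$, or to show that there are none.
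Slice the $l\times m\times t$ array $(y^k_{i,j})$ according to $j$. Slice $j$
must be a nonnegative integer $l\times t$ matrix with row sums $w_{i,j}$ and
column sums $n_ku^k_j$, and the $m$ slices must add up to the matrix
$(n_kv^k_i)$. This is an instance of Theorem \ref{sums} with $m$ polytopes over
the incidence matrix of $K_{l,t}$, where $d=lt$ and $\nu=2(lt)^l$.
\end{proof}

In the huge multicommodity flow problem, supplier $j$ has $s_{i,j}$ units of
commodity $i$, for $j=1,\dots,m$ and $i=1,\dots,l$. There are $n_k$ consumers of
type $k$, for $k=1,\dots,t$. Each of them demands $v^k_i$ units of commodity $i$
and can receive at most $u^k_j$ units in total from supplier $j$. We seek an
integer flow which meets all supplies and demands exactly. All quantities and
multiplicities are in binary.

\begin{corollary}\label{flows}
The huge multicommodity flow problem with $l$ commodities, $t$ consumer types
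and a variable number of suppliers can be solved in time
$2^{O(l^2t\log^2(2lt))}\cdot\poly$.
\end{corollary}
\begin{proof}
As in \cite{Onn}, let an extra commodity fill the unused capacity. Its supplies
are $s_{l+1,j}:=\sum_kn_ku^k_j-\sum_{i\leq l}s_{i,j}$ and its demands are
$v^k_{l+1}:=\sum_ju^k_j-\sum_{i\leq l}v^k_i$. If one of these is negative, there
is no flow. Otherwise the flows correspond to the huge $(l+1)\times m\times n$
tables with margins $u^k,v^k$ and vertical sums $s$. Apply Theorem
\ref{tables}(2).
\end{proof}

Finally, we show that for fixed $l$ little room is left in the exponent. The
argument is a routine reduction from three-dimensional matching, which is also
the source of hardness in \cite{DO1}.

\begin{proposition}\label{lower}
Assume the Exponential Time Hypothesis and fix $l\geq3$. Then the huge table
problem can be solved neither in time $2^{o(m)}\cdot\poly$ nor in time
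$2^{o(t)}\cdot\poly$.
\end{proposition}
\begin{proof}
Under the hypothesis, three-dimensional matching with $n$ triples cannot be
solved in time $2^{o(n)}$, see \cite{JLL}. Let the three ground sets have $r$
elements each. We may assume that every element $a$ lies in $\deg(a)\geq1$
triples, so $r\leq n$.

Take $l=3$ and one column for each element, so that $m=3r$. The column of $w$
for an element $a$ of the first, second or third ground set is, respectively,
$$(1,\deg(a)-1,0)\ ,\qquad(0,1,\deg(a)-1)\ ,\qquad(\deg(a)-1,0,1)\ .$$
Each triple gets a layer with row sums $(1,1,1)$, column sums $1$ at its three
elements, and column sums $0$ elsewhere. The zeros of $w$ leave two options for
this layer: its three ones lie in rows $1,2,3$, or in rows $2,3,1$. The layers
add up to $w$ exactly when the triples that take the first option cover each
element once. This excludes time $2^{o(m)}\cdot\poly$.

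Exchanging the second and third sides of the table gives an instance with
$t=3r$ types, each of multiplicity one, which excludes time
$2^{o(t)}\cdot\poly$. For $l>3$ add zero rows.
\end{proof}

\section{Open problems}

For fixed $l\geq3$ the best exponent lies between $m$ and $m\log^2m$, assuming
the Exponential Time Hypothesis. Can $3\times m\times n$ tables be found in time
$2^{O(m)}\cdot\poly$?

Our exponent is nearly linear in the number $lm$ of vertical sums only when one
of the two sides is much smaller than the other. For $l=m$ it is
$m^3\log^2m$, compared with the earlier $m^4\log m$. The extra factor $l$ comes
from the number of long cycles of $K_{l,m}$. We do not know whether the
dependence on $\nu$ in Theorem \ref{sums} can be removed, which would give
$(lm)^{O(lm)}$ for all tables.

Finally, our algorithm finds a feasible table, as does the one in \cite{Onn}.
The repairs in Lemma \ref{close} take no account of costs, and it remains open
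whether a table of minimum linear cost can be found within the same bounds.

\end{document}
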